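# WHICH FRAMES MAY READ EACH OTHER? NECESSARY AND SUFFICIENT RECEPTIVE FIELDS FOR AUTOENCODER-BASED STYLE TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autoencoder with perfect reconstruction and a style-independent code is known to convert style exactly when the content distribution has no symmetries. This condition fails for i.i.d. sequences, even when it holds for each frame. We ask which receptive fields restore the guarantee, and how robustly. For i.i.d. frames with distinct unit probabilities, exact conversion is guaranteed if and only if no two frames read each other. Longer directed cycles are harmless at zero error, but they amplify small errors, and we determine the worst-case amplification up to logarithmic factors. It is the square root of the size of the largest strongly connected component, regardless of sequence length. For the lower bound we construct an autoencoder on $n$ frames, no two of which read each other, whose code has polynomially small dependence on style. It reconstructs all but $O(\sqrt n\log n)$ frames exactly, yet each converted frame is statistically independent of the frame it should preserve.

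## 1 INTRODUCTION

Many systems for voice conversion and text style transfer train an encoder and a style-conditioned decoder to reconstruct their input while removing style from the code (Qian et al., 2019; Shaham et al., 2022). Conversion is then performed by decoding with a different style. Since training uses no paired examples, it is not evident that this preserves content.

Anonymous (2027) shows that it does, provided the discrete content distribution has no nontrivial measure-preserving automorphism. That work supports the assumption by checking that individual speech units have distinct frequencies. An autoencoder, however, processes an utterance. Two utterances can be equally probable even when all unit probabilities differ, and a model that exchanges them in one style pays nothing in reconstruction or independence. The error bound of the same work does not cover this situation, since it assumes that paired samples already have nearby codes.

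Whether a model can exploit such a symmetry depends on which input frames each output frame reads. This leads to our question: *for which receptive fields does asymmetry of one frame guarantee conversion of the whole sequence, and how does the guarantee degrade under imperfect training?*

The uniqueness of triangular transport maps (Xi & Bloem-Reddy, 2023) suggests that the dependency graph should be acyclic. We show that the exact condition is much weaker: only cycles of length two must be excluded. Longer cycles matter once errors are allowed. They let a model give up about $\sqrt n$ frames in reconstruction and use them to scramble all the others in conversion. We also prove that substantially fewer frames cannot have this effect.

## 2 NOTATIONS

We write $[n]=\{1,\dots,n\}$, and $s_B$ for the restriction of a sequence $s$ to $B\subseteq[n]$. The fraction of positions at which two sequences differ is $\mathrm{ham}(x,x')$. Total variation distance is $\mathrm{TV}$, entropy is $H$, mutual information is $I$, and $\varphi_\#p$ is the image of a distribution $p$ under $\varphi$. The operator $\oplus$ is bitwise addition modulo 2. Logarithms are natural unless stated otherwise.

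## 3 PROBLEM FORMULATION

The content $S=(S_1,\dots,S_n)$ is a sequence over an alphabet $\mathbb U$ of $K$ units, $2\le K<\infty$. The style $C$ is independent of $S$ and has finite support $\mathbb C$, with $|\mathbb C|\ge2$. The observation $X$ has frames $X_i=f(S_i,C)$, and we abbreviate $X=f(S,C)$. Given $f(s,c)$ and a target style $c'$, the task is to produce $f(s,c')$.

## 4 LEARNING FRAMEWORK

A model is a deterministic map $g(x,c')=d(e(x),c')$ with code $\hat S=e(X)$. The code space is arbitrary. We use the two properties of Anonymous (2027).

**Property 1 (Perfect reconstruction)** *$g(f(s,c),c)=f(s,c)$ for all $s,c$.*

**Property 2 (Perfect independence)** *$\hat S$ is independent of $C$.*

**Definition 1 (Conversion correctness)** *The model converts frame $i$ exactly if $g(f(s,c),c')_i=f(s_i,c')$ for all $s,c,c'$. It achieves **exact conversion** if this holds for every $i$.*

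We describe an architecture by its end-to-end receptive fields.

**Definition 2 (Mask)** *A mask $\Gamma$ assigns to each $i\in[n]$ a set $N(i)\subseteq[n]\setminus\{i\}$ of frames that $i$ **reads**. Put $N[i]=N(i)\cup\{i\}$. A map between sequences **respects** $\Gamma$ if its $i$-th output depends only on the inputs in $N[i]$. A model respects $\Gamma$ if each $g(\cdot,c')$ does so on $\mathrm{supp}(X)$. Two frames that read each other form a **mutual pair**. A mask without mutual pairs is **oriented**.*

Causal masks are oriented. So are one-sided circular convolutions that read fewer than $n/2$ preceding frames, and all tournaments, in which exactly one frame of each pair reads the other.

The following sections establish three results. **(1)** Properties 1 and 2 force exact conversion precisely at the frames that belong to no mutual pair. **(2)** An oriented mask whose strongly connected components have at most $m$ frames amplifies errors by at most $\sqrt m$, up to a logarithmic factor. **(3)** The exponent $1/2$ is optimal.

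## 5 THEORETICAL ANALYSIS OF CONVERSION TASK

### 5.1 DATA GENERATION ASSUMPTIONS

The following assumptions hold throughout, except that Corollary 1 replaces the second.

**Assumption 1 (Generative model)** *The frame generator $f$ is injective on $\mathbb U\times\mathbb C$.*

**Assumption 2 (Asymmetry of one frame)** *$S$ has law $\mu=p^{\otimes n}$, where*
$$\gamma:=\min\Big\{\min_a p(a),\ \min_{a\ne a'}|p(a)-p(a')|\Big\}>0 .$$

We write $p_{\max}=\max_a p(a)$. For $n=1$ these are the assumptions of Anonymous (2027) on a finite alphabet. For $n\ge2$ the asymmetry assumption of that work fails, since every permutation of positions preserves $\mu$.

**Example 1 (Markov dependence does not restore asymmetry)** *Under any Markov chain of order $k$ with time-homogeneous transitions, the words $a^ka'a^{k+1}$ and $a^{k+1}a'a^k$ have the same initial block and the same transition counts. They are therefore equally probable.*

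### 5.2 SUFFICIENCY

We treat exact and approximate models together. Define the per-frame reconstruction and conversion errors
$$\epsilon=\max_c\mathbb E\,\mathrm{ham}\big(g(f(S,c),c),f(S,c)\big),\qquad 
\epsilon_{\rm conv}=\max_{c,c'}\mathbb E\,\mathrm{ham}\big(g(f(S,c),c'),f(S,c')\big).$$
Let $P_c$ be the law of $e(f(S,c))$. We measure residual dependence by
$$\delta=\max_{c,c'}\ \min_{Z\sim P_c,\;Z'\sim P_{c'}}\mathbb E\max_{c''}\mathrm{ham}\big(d(Z,c''),d(Z',c'')\big),$$
where the minimum is over couplings. This quantity involves no paired samples. It is at most $\delta_{\rm TV}:=\max_{c,c'}\mathrm{TV}(P_c,P_{c'})$, so it vanishes under Property 2.

Fix two styles $c,c'$. Set $F_i(s)=a$ if $g(f(s,c),c')_i=f(a,c')$, and $F_i(s)=*$ if there is no such unit $a$. Define $G$ in the same way with $c$ and $c'$ exchanged. These are the two directions of conversion, expressed in terms of content. If $g$ respects $\Gamma$, so do $F$ and $G$. The conversion error from $c$ to $c'$ is $\frac1n\sum_i\Pr[F_i(S)\ne S_i]$.

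For a coupling $(S,S')$ of the content law with itself, put
$$\alpha_i=\Pr[F_i(S)\ne S'_i],\qquad \beta_i=\Pr[G_i(S')\ne S_i].$$

**Lemma 1 (Coupling through the code)** *For any content law, there is such a coupling with $\frac1n\sum_i\alpha_i\le\epsilon+\delta$ and $\frac1n\sum_i\beta_i\le\epsilon+\delta$.*

**Lemma 2 (Rigidity of one frame)** *Suppose $F$ and $G$ respect $\Gamma$, and $i$ belongs to no mutual pair. For every coupling of $\mu$ with itself,*
$$\gamma\,\Pr[F_i(S)\ne S_i]\le\alpha_i+2\sum_{j\in N(i)}\beta_j .$$

Both lemmas are proved in Appendix A. The idea of Lemma 2 is that the context read by frame $i$ can be recovered from the converted sequence without reading frame $i$. The converted frame is therefore independent of that context. For each fixed context, conversion must then preserve $p$, which only the identity does.

**Proposition 1 (Sufficiency)** *If $g$ respects $\Gamma$ and satisfies Properties 1 and 2, then it converts exactly every frame that belongs to no mutual pair.*

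**Proof.** Here $\epsilon=\delta=0$, so Lemma 1 gives a coupling with all $\alpha_i=\beta_i=0$. Apply Lemma 2 and note that $\mu$ has full support. ∎

### 5.3 NECESSITY

**Proposition 2 (Necessity)** *If $i,j$ form a mutual pair, some model respects $\Gamma$, satisfies Properties 1 and 2, and converts frame $i$ incorrectly with probability $1-\sum_a p(a)^2$.*

**Proof.** Let $\pi$ exchange positions $i$ and $j$, and fix a style $c_0$. Set $e(f(s,c_0))=s$ and $d(z,c_0)=f(z,c_0)$. For $c\ne c_0$, set $e(f(s,c))=\pi s$ and $d(z,c)=f(\pi z,c)$. The encoder is well defined by Assumption 1. The model respects $\Gamma$, reconstructs perfectly, and has code law $\mu$ in every style. Conversion from $c_0$ to $c\neq c_0$ returns $f(\pi s,c)$, which is wrong at frame $i$ whenever $s_i\ne s_j$. ∎

### 5.4 CHARACTERIZATION OF EXACT ATTRIBUTE CONVERSION

The two propositions answer the exact part of our question.

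**Theorem 1 (Characterization of masks)** *For a mask $\Gamma$, the following are equivalent.*

1. *Every model that respects $\Gamma$ and satisfies Properties 1 and 2 achieves exact conversion.*
2. *No two frames of $\Gamma$ read each other.*

In particular, adding one frame of lookahead to the full causal mask removes the guarantee, whereas reversing any set of its edges does not. Sufficiency also extends to dependent content, despite Example 1. The proof is in Appendix B.

**Corollary 1 (Markov content)** *Fix $k\ge1$. For Lebesgue-almost every choice of positive transition probabilities, Proposition 1 holds for all $n$ and all masks when $S$ is the corresponding stationary Markov chain of order $k$.*

## 6 CONVERSION ERROR BOUND

Suppose $\Gamma$ is oriented and each frame is read by at most $\Delta$ others. Summing Lemma 2 over $i$ gives
$$\epsilon_{\rm conv}\le\frac{1+2\Delta}{\gamma}\,(\epsilon+\delta).\tag{1}$$
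For dense masks the factor is of order $n$. The next theorem reduces it to about $\sqrt n$, and shows that only cycles contribute. Recall that two frames lie in the same strongly connected component if each can be reached from the other by following the relation "reads".

**Theorem 2 (Square-root upper bound)** *There is a constant $M$, depending only on $p$, with the following property. Let $g$ respect an oriented mask whose strongly connected components have at most $m$ frames. If $\epsilon+\delta\le\eta$ with $0<\eta\le1/2$, then*
$$\epsilon_{\rm conv}\le M\sqrt m\;\eta\,\log^{3/2}(e/\eta).$$

The bound does not depend on $n$, on the size of the receptive fields, or on the code space. Acyclic masks are the case $m=1$.

The proof, in Appendix C, follows the surprisal $-\log p(S_i)$. A nearly invertible conversion nearly conserves the total surprisal of each component. Under an oriented mask, the changes in surprisal at different frames are nearly uncorrelated. They therefore cannot cancel, and most of them must vanish.

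The surprisal of $m$ frames fluctuates on the scale $\sqrt m$, so this argument stops working once about $\sqrt m$ of them are lost. The guarantee itself fails at the same scale.

**Theorem 3 (Square-root lower bound)** *Fix $p$ and $\kappa\ge1$. For every sufficiently large $n$, there are an oriented mask on $n$ frames and a model respecting it such that:*

1. *Outside a fixed set of $O(\sqrt n\log n)$ frames, every input is reconstructed exactly.*
2. *$\delta_{\rm TV}\le n^{-\kappa}$ and $I(\hat S;C)\le n^{-\kappa}$.*
3. *For some styles $c,c'$ and every $i$, the converted frame $g(f(S,c),c')_i$ is independent of $S_i$. In particular, $\epsilon_{\rm conv}\ge1-p_{\max}$.*

*The implied constant depends only on $p$ and $\kappa$.*

The construction is in Appendix D. It rewrites the content as uniform bits stored on trees, and encrypts those bits with short keys drawn from the discarded frames. A parity identity lets the reverse conversion work without reading the frames to which the forward conversion sent the bits.

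**Corollary 2 (The exponent is optimal)** *There is $M'>0$, depending only on $p$, such that for all large $m$ and all $n\ge m$, some model respects an oriented mask with components of size at most $m$ and satisfies*
$$\epsilon_{\rm conv}\ge\frac{\sqrt m}{M'\log m}\,(\epsilon+\delta),\qquad \epsilon_{\rm conv}\ge\frac{1-p_{\max}}2 .$$

**Proof.** Apply Theorem 3 with $\kappa=1$ to each of $\lfloor n/m\rfloor$ disjoint blocks of $m$ frames. Encode every other frame by its content and convert it correctly. The blocks cover a fraction $\theta\ge1/2$ of the frames, so $\epsilon_{\rm conv}\ge\theta(1-p_{\max})$ and $\epsilon=O(\theta\log m/\sqrt m)$. Coupling the codes block by block gives $\delta\le\theta/m$. ∎

## 7 REMARK ON EMPIRICAL OBJECTIVE

Consider the population objective $\epsilon+\lambda I(\hat S;C)$. Pinsker's inequality gives $\delta\le\big(2I(\hat S;C)/\min_c\Pr[C=c]\big)^{1/2}$. For oriented masks, Theorem 2 therefore turns the two terms of the objective into a conversion guarantee without paired data.

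Theorem 3 limits what a larger penalty can achieve. Even if $\lambda$ grows polynomially in $n$, the objective can tend to zero while conversion is no more accurate than a constant guess.

The relevant mask is that of the entire network. Two oriented layers can compose to create a mutual pair, and normalization across all frames makes every pair mutual.

## 8 RELATED WORK

**Autoencoder-Based Conversion** Qian et al. (2019) justify conversion through a bottleneck of suitable size, and Shaham et al. (2022) study recovery of a latent component from reconstruction and independence. The closest work is Anonymous (2027), from which we take the framework and the use of distinct probabilities. For finite alphabets, its sufficiency result is the case $n=1$ of Proposition 1. Our lower bound uses its device of encoding an input by the list of its conversions.

**Identifiability of Unpaired Translation** Measure-preserving automorphisms are a known obstruction to unpaired translation (Moriakov et al., 2020), and Proposition 2 is an instance. Shrestha & Fu (2024) remove them by matching several conditional distributions. Shrestha et al. (2026) use Jacobian sparsity and one aligned pair. Xi & Bloem-Reddy (2023) obtain identifiability from monotone triangular maps, without requiring independent coordinates. These results concern continuous variables. For discrete i.i.d. frames, Theorem 1 goes beyond triangular patterns and finds all dependency patterns that suffice, including dense cyclic ones.

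**Unsupervised Sequence Recognition** Yang et al. (2026) bound recognition error by sequence-level distribution mismatch. They assume a framewise model and a positional unigram matrix of full column rank, and their bound carries a factor $n^2$. Our models use context, and for stationary content that matrix has rank one.

**Hat Games and Coding** Parity strategies are classical in hat guessing (Butler et al., 2008). Mutual visibility also matters there: Hod & Krzywkowski (2012) show that tournaments give no advantage in the game with passing. Fluctuations of surprisal are an established obstruction to coding between Bernoulli processes, and Harvey & Peres (2011) use them in a square-root condition on coding length. Our tree code combines the extraction method of Elias (1972) with the idea of passing leftover information up a tree (Pătraşcu, 2008). We know of no earlier version of the mask characterization or of the square-root law.

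## 9 CONCLUSION

For i.i.d. content with distinct unit probabilities, the dependency graph determines what reconstruction and independence can certify. A mutual pair permits wrong conversion at zero loss. Without mutual pairs, zero loss forces exact conversion. Small errors are then amplified, in the worst case and up to logarithms, by the square root of the size of the largest strongly connected component.

## A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Let $(Z,Z')$ be an optimal coupling of $P_c$ and $P_{c'}$ in the definition of $\delta$. Given this pair, draw $S$ from the content law conditioned on $e(f(S,c))=Z$, and draw $S'$ from the content law conditioned on $e(f(S',c'))=Z'$. Both have the content law.

The event $F_i(S)\ne S_i'$ is the event $d(Z,c')_i\ne f(S_i',c')$. Hence
$$\frac1n\sum_i\alpha_i\le\mathbb E\,\mathrm{ham}\big(d(Z,c'),d(Z',c')\big)+\mathbb E\,\mathrm{ham}\big(d(Z',c'),f(S',c')\big)\le\delta+\epsilon .$$
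The bound for the $\beta_i$ is symmetric. ∎

**Proof of Lemma 2.** Write $N=N(i)$ and $\beta=\sum_{j\in N}\beta_j$. For $j\in N$ we have $i\notin N[j]$, so $G_N(S')$ is independent of $S'_i$.

The pairs $(F_i(S),S_N)$ and $(S_i',G_N(S'))$ agree except with probability $\alpha_i+\beta$. The laws of $G_N(S')$ and $S_N$ are within $\beta$ in total variation. Therefore
$$\mathrm{TV}\big(\mathrm{Law}(F_i(S),S_N),\ p\otimes\mathrm{Law}(S_N)\big)\le\alpha_i+2\beta.\tag{2}$$

Write $F_i(S)=\varphi_{S_N}(S_i)$, where $\varphi_w:\mathbb U\to\mathbb U\cup\{*\}$. Since $S_i$ is independent of $S_N$, the left side of (2) equals $\mathbb E\,\mathrm{TV}((\varphi_{S_N})_\#p,p)$.

If $\varphi_w$ is not the identity, it either misses a unit or permutes the units nontrivially. In both cases the mass of some unit changes by at least $\gamma$. The left side of (2) is thus at least $\gamma\Pr[\varphi_{S_N}\ne\mathrm{id}]\ge\gamma\Pr[F_i(S)\ne S_i]$. ∎

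## B PROOF OF COROLLARY 1

Fix any $p$ satisfying Assumption 2, and let $\mu=p^{\otimes n}$. Positive transition probabilities $\theta$ range over a product of open simplices. The stationary probability $\nu_\theta(s)$ of a word is a rational function of $\theta$, and one value of $\theta$ gives $\nu_\theta=\mu$. If $\mu(s)\ne\mu(s')$, the equation $\nu_\theta(s)=\nu_\theta(s')$ therefore holds only on a null set. Taking a countable union, for almost every $\theta$ and all words $s,s'$ of equal length,
$$\nu_\theta(s)=\nu_\theta(s')\quad\Longrightarrow\quad\mu(s)=\mu(s').\tag{3}$$

Fix such a $\theta$, and suppose Properties 1 and 2 hold for content law $\nu_\theta$. Lemma 1 gives a coupling with $S'=F(S)$ and $S=G(S')$. Since $\nu_\theta$ has full support, $F$ is a bijection of $\mathbb U^n$ with inverse $G$, and it preserves $\nu_\theta$. By (3) it also preserves $\mu$.

For $S\sim\mu$, the pair $(S,F(S))$ is thus a coupling of $\mu$ with itself in which all $\alpha_i,\beta_i$ vanish. Lemma 2 gives $F_i(s)=s_i$ for all $s$ whenever $i$ belongs to no mutual pair. ∎

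## C PROOF OF THEOREM 2

Implied constants depend only on $p$. Fix $c,c'$ and take the coupling of Lemma 1, so that $\sum_i\alpha_i\le n\eta$ and $\sum_i\beta_i\le n\eta$. Order the strongly connected components $B_1,B_2,\dots$ so that frames in $B_k$ read only frames in $B_1\cup\dots\cup B_k$.

Define $h(a)=-\log p(a)-H(p)$ and $h(*)=0$. The function $h$ is bounded, has mean zero under $p$, and is injective on $\mathbb U$. Put
$$D_k=\sum_{i\in B_k}\big(h(S_i)-h(S'_i)\big),\qquad\Lambda=\log(e/\eta),\qquad t=M_0\sqrt{m\Lambda}.$$
By Hoeffding's inequality, we can choose $M_0\ge1$, depending only on $p$, so that every sum $T$ of at most $m$ independent copies of $h(S_1)$ satisfies
$$\Pr[|T|>t/2]\le\eta^2/2.\tag{4}$$

Each of $S$ and $S'$ has independent frames. Expanding $D_k^2$ therefore gives
$$\sum_{i=1}^n\mathbb E\big(h(S_i)-h(S_i')\big)^2=\sum_k\mathbb ED_k^2+2\sum_k\sum_{\substack{i,j\in B_k\\ i\ne j}}\mathbb E\,h(S_i')h(S_j).\tag{5}$$
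We bound the two terms on the right.

**Step 1: The cross terms.** For $i\in B_k$, let $T_i=\sum_{j\in B_k\setminus N[i]}h(S_j)$. This sum has mean zero and is independent of $F_i(S)$. By (4) and Cauchy–Schwarz,
$$|\mathbb E\,h(S_i')T_i|=\big|\mathbb E\big[(h(S_i')-h(F_i(S)))T_i\big]\big|
=O\big(t\alpha_i+\mathbb E[|T_i|\mathbf 1_{|T_i|>t}]\big)=O(t\alpha_i+\sqrt m\,\eta).$$
This covers the ordered pairs $(i,j)$ with $j\notin N(i)$.

For the remaining pairs, fix $j\in B_k$ and let $T_j'=\sum_{i\in B_k:\,j\in N(i)}h(S_i')$. Because the mask is oriented, no index in this sum belongs to $N[j]$. Thus $T_j'$ is independent of $G_j(S')$, and the same argument gives $|\mathbb E\,h(S_j)T_j'|=O(t\beta_j+\sqrt m\,\eta)$.

Summing over all frames, the second term in (5) is $O(nt\eta)$.

**Step 2: Approximate conservation of surprisal.** Let $V_k$ be the restriction of $(S,S')$ to $B_1\cup\dots\cup B_{k-1}$. Write $B=B_k$. Evaluating probability mass functions at the realized values, define
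$$J_k=-\log\Pr(S'_B\mid S_B,V_k)\ge0,\qquad U_k=\log\frac{\Pr(S_B\mid V_k)}{\mu(S_B)} .$$
Define $J_k'$ and $U_k'$ by exchanging $S$ and $S'$. Then
$$-\log\Pr(S_B,S_B'\mid V_k)=J_k-U_k-\log\mu(S_B)=J_k'-U_k'-\log\mu(S_B'),\tag{6}$$
and hence
$$D_k=J_k'-J_k+U_k-U_k'.\tag{7}$$

For $i\in B$, the prediction $F_i(S)$ is determined by $(S_B,V_k)$. Let $H_2$ denote binary entropy. Fano's inequality and concavity give
$$\sum_k\mathbb EJ_k\le\sum_iH\big(S_i'\mid F_i(S)\big)\le n\big(H_2(\eta)+\eta\log K\big)=O(n\eta\Lambda).\tag{8}$$
Taking expectations in (6) and summing over $k$ yields $H(S,S')=H(S)+\sum_k\mathbb E[J_k-U_k]$. Since $H(S,S')\ge H(S)$,
$$\sum_k\mathbb EU_k\le\sum_k\mathbb EJ_k.\tag{9}$$

Let $\psi(x)=\min(x^2,|x|)$. For all real $x$ we have $\psi(x)\le3(e^{-x}-1+x)$. This follows from Taylor's formula for $x\le1$ and from convexity for $x\ge1$. The definition of $U_k$ gives $\mathbb Ee^{-U_k}\le1$, so $\mathbb E\psi(U_k)\le3\,\mathbb EU_k$. Also $\psi(J_k)\le J_k$.

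All these estimates hold for the primed variables as well. Since $\psi(x_1+\dots+x_4)\le16\sum_l\psi(x_l)$, equations (7)–(9) imply
$$\sum_k\mathbb E\,\psi(D_k)=O(n\eta\Lambda).\tag{10}$$

**Step 3: Conclusion.** On the event $|D_k|\le t$ we have $D_k^2\le t\,\psi(D_k)$, because $t\ge1$. Moreover, $D_k$ is a difference of two sums, each of $|B_k|$ independent, bounded, centered variables. Thus $\mathbb ED_k^4=O(|B_k|^2)$, and (4) gives $\Pr[|D_k|>t]\le\eta^2$. By Cauchy–Schwarz, $\mathbb E[D_k^2\mathbf 1_{|D_k|>t}]=O(|B_k|\eta)$. Together with (10), this shows that $\sum_k\mathbb ED_k^2=O(nt\eta\Lambda)$.

The right side of (5) is therefore $O(nt\eta\Lambda)$. Since $h$ is injective on $\mathbb U$, we obtain $\frac1n\sum_i\Pr[S_i\ne S_i']=O(t\eta\Lambda)$. Finally,
$$\frac1n\sum_i\Pr[F_i(S)\ne S_i]\le\eta+\frac1n\sum_i\Pr[S_i\ne S_i']=O\big(\sqrt m\,\eta\,\Lambda^{3/2}\big).\qquad∎$$

## D PROOF OF THEOREM 3

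In this appendix, logarithms and entropies are in base 2, $n$ is large, and constants depend only on $p$ and $\kappa$. Choose the integer $L$ with
$$\sqrt n/\log n\le2^L<2\sqrt n/\log n .$$

### D.1 A TREE CODE

Let $b$ be an integer in $[\sqrt n/3,\,2\sqrt n]$. Place $b$ frames at each leaf of a complete binary tree of height $L$. For a node $v$, let $|v|$ be its height, with leaves at height 0, and let $T_v$ be the set of frames below it. The frames are i.i.d. with law $p$.

**Lemma 3 (Tree code)** *There are integers $\ell_0,\dots,\ell_L\ge0$ with sum $O(\sqrt n)$, a set $\Omega$ with $\log|\Omega|=O(\sqrt n)$, a set $\mathcal T$ of words of probability at least $1-n^{-\kappa-1}$, and a bijection*
$$\mathcal T\ni s\ \longmapsto\ (u,\omega)\in\Big(\prod_v\{0,1\}^{\ell_{|v|}}\Big)\times\Omega$$
*with the following properties. The constants are uniform in $b$.*

*(a) Conditioned on $\mathcal T$, the array $u$ is uniform and independent of $\omega$.*

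*(b) The string $u_v$ is a function of $s_{T_v}$.*

*(c) The frame $s_i$ is a function of $\omega$ and of the strings $u_v$ with $i\in T_v$.*

**Proof.** *Leaves.* Partition $\mathbb U^b$ into classes according to the number of occurrences of each unit. Using the binary expansion of its size, split each class into cells whose sizes are powers of two. There are at most $(b+1)^K(b\log K+1)\le n^{K+1}$ cells.

Represent the word at a leaf by its cell $t$ and its binary index within the cell, of length $\mathrm{len}(t)=\log|t|$. Given $t$, the index is uniform. If $W$ is the surprisal of the word, then
$$\mathrm{len}(t)=W+\log\Pr(t).$$

*Concentration.* At each leaf, $-\log\Pr(t)\le(K+\kappa+3)\log n$ except with probability $n^{-\kappa-2}$, by the bound on the number of cells. At each node of height $k$, Hoeffding's inequality puts the total surprisal of its frames within $O(\sqrt{2^kb\log n})$ of $2^kbH(p)$, except with probability $n^{-\kappa-2}$. Since $2^k\log n\le6b$, we also have $2^k\log n\le\sqrt{6\cdot2^kb\log n}$.

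Let $Y_v$ be the sum of $\mathrm{len}(t)$ over the leaves below $v$. A union bound over at most $3\cdot2^L\le n$ events shows that, for a suitable constant $M_1\ge1$, with probability at least $1-n^{-\kappa-1}$,
$$|Y_v-2^kbH(p)|\le E_k:=M_1\sqrt{2^kb\log n}\qquad\text{for all }k\text{ and all }v\text{ of height }k.\tag{11}$$
Let $\mathcal T$ be this event. It depends only on the vector $\mathbf t$ of cells.

*Passing bits upward.* Put
$$Q_k=\lfloor2^kbH(p)-E_k\rfloor,\qquad\ell_0=Q_0,\qquad\ell_k=Q_k-2Q_{k-1}\quad(k\ge1).$$
For large $n$ we have $0\le\ell_0\le bH(p)$ and, for $k\geq1$, $|\ell_k-(\sqrt2-1)E_k|\le2$. Hence all $\ell_k$ are nonnegative. Their sum is $O(b+E_L)=O(\sqrt n)$.

Each leaf receives its own index. Each internal node receives the concatenation of the strings passed up by its two children. A node $v$ of height $k$ keeps the first $\ell_k$ bits as $u_v$ and passes up the rest. By induction it passes up $Y_v-Q_k$ bits. This number is nonnegative by (11), so the procedure is well defined on $\mathcal T$.

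The root passes up a string $y$ of length $Y_{\rm root}-Q_L\le2E_L+1$. Set $\omega=(\mathbf t,y)$, and let $\Omega$ be the set of its possible values. Then
$$\log|\Omega|\le2^L(K+1)\log n+2E_L+1=O(\sqrt n).$$

For fixed $\mathbf t$, the procedure only rearranges independent uniform bits. This proves bijectivity and (a). The computation at $v$ uses only the leaves below $v$, which proves (b). Each bit of a leaf ends at that leaf, at one of its ancestors, or in $y$, in a position determined by $\mathbf t$. This proves (c). ∎

We extend each function in (b) arbitrarily to all words on $T_v$.

### D.2 THE MASK

Let $q=2L+3$ and $n_0=\lceil M_2\sqrt n\log n\rceil$, where the constant $M_2$ is chosen in Section D.4. Put $b=\lfloor(n-n_0)/(q2^L)\rfloor$. Since $q/\log n\to1$, this $b$ lies in the range of Lemma 3 for any fixed $M_2$ and all large $n$.

Form $q$ trees of frames, indexed by $r\in\mathbb Z_q$. Write $T_{r,v}$ for the frames below node $v$ in tree $r$. Let $A$ be the set of all frames in trees, and let $R=[n]\setminus A$. Then $n_0\le|R|<n_0+q2^L=O(\sqrt n\log n)$.

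Every frame in $A$ reads all of $R$, and frames in $R$ read nothing. For each $r$ and each $0\le k\le L$, connect trees $r$ and $r+k+1$ as follows. Let $j\in T_{r,v}$ and $i\in T_{r+k+1,w}$, where $|v|=|w|=k$.

- If $v=w$, then $i$ reads $j$.
- If $v\ne w$, then $j$ reads $i$.

There are no other edges. The residues $\pm1,\dots,\pm(L+1)$ are distinct modulo $q$, so each pair of distinct trees is connected by this rule exactly once. The mask is therefore oriented.

### D.3 A COUPLING COMPUTABLE IN BOTH DIRECTIONS

Let $\mu_*$ be the law of $S_A$ conditioned on the word in every tree lying in $\mathcal T$. It is within $qn^{-\kappa-1}$ of the law of $S_A$ in total variation.

Draw $V\sim\mu_*$, and let $(u,\omega)$ collect the codes of its $q$ trees. Independently, draw a copy $\omega'$ of $\omega$ and independent uniform keys $\tau_{r,k}\in\{0,1\}^{\ell_k}$. For $|v|=k$, define
$$u'_{r+k+1,v}=u_{r,v}\oplus\tau_{r,k}.\tag{12}$$
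Define reverse keys $\sigma_{r,k}=\tau_{r,k}\oplus\bigoplus_{|w|=k}u'_{r+k+1,w}$. Substituting for $\tau_{r,k}$ in (12) cancels the term with $w=v$, and gives
$$u_{r,v}=\sigma_{r,k}\oplus\bigoplus_{|w|=k,\ w\ne v}u'_{r+k+1,w}.\tag{13}$$

The map $(u,\tau)\mapsto(u',\sigma)$ is the composition of the bijections $(u,\tau)\mapsto(u',\tau)$ and $(u',\tau)\mapsto(u',\sigma)$. By Lemma 3(a), the variables $u',\sigma,\omega,\omega'$ are thus independent, and $u'$ and $\sigma$ are uniform.

Let $V'$ be the word with code $(u',\omega')$, and define the seeds $\xi=(\tau,\omega')$ and $\xi'=(\sigma,\omega)$. Then:

- Both $V$ and $V'$ have law $\mu_*$.
- The seed $\xi$ is independent of $V$, and $\xi'$ is independent of $V'$.
- Both seeds have the same law, on a set $\Xi$ with $\log|\Xi|=O(q\sqrt n)=O(\sqrt n\log n)$. The constant does not depend on $M_2$.

For any word $s\in\mathbb U^A$ and any seed $(\tau,\omega')$, define $\Phi(s,(\tau,\omega'))$ by computing $u$ from the functions in Lemma 3(b), applying (12), and decoding $(u',\omega')$. Define $\Psi(s',(\sigma,\omega))$ by computing $u'$ from $s'$, applying (13), and decoding $(u,\omega)$. By construction,
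$$V'=\Phi(V,\xi),\qquad V=\Psi(V',\xi').\tag{14}$$

We check which frames these maps use. By Lemma 3(c), $\Phi_i$ needs the seed and the strings $u'_{r+k+1,v}$ with $|v|=k$ and $i\in T_{r+k+1,v}$. By (12) and Lemma 3(b), each such string requires only the seed and the frames in $T_{r,v}$. Frame $i$ reads all of these frames.

Similarly, $\Psi_j$ needs the seed and the strings $u_{r,v}$ with $j\in T_{r,v}$. By (13), such a string at height $k$ requires only the seed and the frames in $T_{r+k+1,w}$ with $|w|=k$ and $w\ne v$. Frame $j$ reads all of these frames.

Thus, apart from the seed, output $i$ of either map depends only on inputs in $N(i)$. In particular, it does not depend on input $i$.

### D.4 THE AUTOENCODER

We generate the seed from the frames in $R$. Partition $[0,1)$ into intervals whose lengths are the probabilities of the words in $\mathbb U^R$. Partition it again according to the law of the seed. Let $\chi(s_R)$ be the seed whose interval contains the left endpoint of the interval of $s_R$. This reproduces the probability of each seed to within $p_{\max}^{|R|}$. Hence
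$$\mathrm{TV}\big(\mathrm{Law}(\chi(S_R)),\mathrm{Law}(\xi)\big)\le|\Xi|\,p_{\max}^{|R|}\le n^{-\kappa-1}$$
when $M_2$ is large enough.

Fix a style $c_0$ and a unit $a_0$. The code is a pair of words on $A$:
$$e(f(s,c))=\begin{cases}\big(s_A,\ \Phi(s_A,\chi(s_R))\big),&c=c_0,\\ \big(\Psi(s_A,\chi(s_R)),\ s_A\big),&c\ne c_0.\end{cases}$$
On $A$, the decoder $d((z,z'),c)$ outputs $f(z,c)$ if $c=c_0$ and $f(z',c)$ otherwise. At each frame of $R$ it outputs $f(a_0,c)$. Each observed frame determines its unit and the source style by Assumption 1, so Section D.3 shows that the model respects the mask.

*Reconstruction.* Every frame of $A$ is reconstructed exactly, for every input. This proves statement 1.

*Independence.* Suppose $S_A$ had law $\mu_*$ and the independent seed $\chi(S_R)$ had the law of $\xi$. By (14), the code would then have the law of $(V,V')$ in every style. Each actual code law $P_c$ is therefore within $(q+1)n^{-\kappa-1}$ of that law, and
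$$\delta_{\rm TV}\le2(q+1)n^{-\kappa-1}\le n^{-\kappa}.$$
There are at most two distinct laws $P_c$, and they share a common part of mass $1-\delta_{\rm TV}$. By convexity of mutual information in the channel, $I(\hat S;C)$ is at most $\delta_{\rm TV}$ bits. This proves statement 2.

*Conversion.* In conversion from $c_0$ to any other style, output $i$ is a function of the frames $S_j$ with $j\ne i$. It is thus independent of $S_i$, and it is correct with probability at most $p_{\max}$. This proves statement 3. ∎

## E LIMITATIONS

The results concern population quantities, deterministic models, and a generator that acts frame by frame. Necessity and the quantitative bounds assume i.i.d. content. For Markov content we prove only exact sufficiency. The constant in Theorem 2 deteriorates as unit probabilities approach one another.

The square-root law is a worst case over masks, and Theorem 3 does not assert that training finds the model we construct. A logarithmic gap remains between Theorems 2 and 3. We do not know whether the dependence in Theorem 3 can be made exactly zero. In terms of $\Delta$ alone, equation (1) and Corollary 2 place the worst-case amplification between the orders $\sqrt\Delta/\log\Delta$ and $\Delta$, and its exact order is open.
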